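\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Functions of a noisy matrix in every dimension]{The Optimal Error for Functions of a Noisy Symmetric Matrix in Every Dimension}
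\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lolas and Ying found the best nonlinear shrinkage estimator of $h(A)$ from $\hat A=A+\sigma Z/\sqrt n$ as $n\to\infty$, for a fixed continuous $h$ and a fixed limiting spectrum. We ask what their limiting error says about a single matrix. For Gaussian noise it is correct up to a universal factor. For every $n$, $A$, $\sigma$ and $h$, the least mean squared error of a rotationally invariant estimator lies between $1/3$ and $31$ times the limiting formula evaluated at the spectral measure of $A$. No eigenvalue gap, smoothness or monotonicity is assumed. We also determine the attainable error matrices up to a constant in the positive semidefinite order, which gives a solver for noisy linear systems with a guarantee for every right-hand side. The main tool is an exact finite-dimensional form of free subordination for the eigenvectors of the deformed Gaussian unitary ensemble.
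\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem and Assumptions}

A real symmetric $n\times n$ matrix $A$ is observed as $\hat A=A+\sigma n^{-1/2}Z$, and the aim is to estimate $h(A)$. Write $\lambda_i$ and $w_i$ for the eigenvalues and orthonormal eigenvectors of $A$, and put $\mu_n=n^{-1}\sum_i\delta_{\lambda_i}$.

\begin{assumptions}\label{assume}
Unless stated otherwise:
\begin{enumerate}
\item The dimension $n\ge2$, the deterministic matrix $A$ and the level $\sigma>0$ are arbitrary.
\item $h$ is an arbitrary real function on the spectrum of $A$.
\item $Z\sim GOE(n)$, with variance $1$ off the diagonal and $2$ on it.
\end{enumerate}
\end{assumptions}

A measurable map $\Psi$ between real symmetric matrices is \emph{rotationally invariant} if $\Psi(OXO^\intercal)=O\Psi(X)O^\intercal$ for all orthogonal $O$. Such an estimator keeps the eigenvectors of $\hat A$ and changes its eigenvalues. We study
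\[
R_n(h)=\inf_\Psi\ n^{-1}\E\Norm{\Psi(\hat A)-h(A)}_F^2,
\]
with the infimum over rotationally invariant $\Psi$. As in \cite[Section 3]{LY}, the estimator may use $\sigma$ and the eigenvalues of $A$. By averaging over the orthogonal group, $R_n(h)$ is also the minimax risk over all estimators when only the eigenvectors are unknown.

Lolas and Ying \cite{LY} let $n\to\infty$ with $\mu_n\to H$, keeping $\sigma$ and a continuous $h$ fixed. They found the optimal shrinkage function, and hence its limiting error $R_\infty(h;H)$, which is recalled in \eqref{eq:Rinf}. Anyone who applies their result to a given matrix has to substitute $\mu_n$ for $H$. This raises the question of the present paper:
\begin{quote}
\emph{How wrong can $R_\infty(h;\mu_n)$ be as a prediction of $R_n(h)$?}
\end{quote}
One might expect the ratio to be unbounded. The spectrum can have clusters and gaps at many scales, and $h$ can oscillate from one eigenvalue to the next. The limiting formula treats each eigenvalue as a macroscopic cluster, and it ignores eigenvalues of $\hat A$ that stray into gaps. An additive error estimate would not settle the matter, because $R_n(h)$ can be arbitrarily small compared with $h^2$.

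\subsection{Our Contributions}

\begin{enumerate}
\item We prove that $\frac13R_\infty(h;\mu_n)\le R_n(h)\le31R_\infty(h;\mu_n)$ always holds (Theorem \ref{thm:compare}). Both errors are equivalent to a quadratic form in $h$ that is computed by solving one linear system.
\item We construct estimators that attain a Cram\'er--Rao bound up to a universal factor, in all directions at once (Theorem \ref{thm:main}). This determines, up to a constant, the optimal error of $\Psi(\hat A)B$ as an estimate of $h(A)B$, for every matrix or vector $B$.
\item We prove an exact formula for the law of a randomly chosen eigenvector of a deformed GUE matrix (Theorem \ref{thm:exact}). It is a resolvent of $A$ applied to a Gaussian vector, at a subordination point determined by that same vector.
\item We find the small-noise behavior of the limiting optimal error (Proposition \ref{prop:small}).
\end{enumerate}

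\subsection{Related Work}

The limiting optimal shrinkage for $h(x)=x$ is due to Bun, Allez, Bouchaud and Potters \cite{BABP}, and general $h$ was treated in \cite{LY}. Semerjian \cite{Sem} approaches the Bayes estimator through polynomials of low degree. For covariance matrices, Lin and Pan \cite{LP} prove convergence rates of shrinkage estimators. All of these results concern large dimensions.

The closest non-asymptotic lower bounds are those of Wahl \cite{W1,W2}, who proved Cram\'er--Rao and van Trees inequalities for equivariant estimation of spectral projectors, including in the present model. Our lower bound applies the same idea to general $h$. What is new is the matching upper bound.

The closest upper bounds are those of Mangoubi and Vishnoi \cite{MV1}. They treat monotone targets of rank $k$, and bound the error by a sum of squared difference quotients. They assume that each of the top $k$ gaps is at least of the order of the operator norm of the noise. In \cite{MV2} they use complex noise to bound the error of rank-$k$ approximation under one such gap, with additional factors that grow slowly with $n$. Their estimators need less information about the spectrum than ours. Our bound has no gap condition, allows non-monotone targets, and is sharp up to a constant in every instance.

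Eigenvectors of large deformed Wigner matrices are known to have asymptotically Gaussian coordinates, with variances given by Biane's subordination function \cite{Biane}; see \cite{ABB,TO,Ben}. To our knowledge, the exact version in Theorem \ref{thm:exact} is new. Its proof starts from the Jacobian for one eigenpair, in the manner of \cite{EKS}, and uses the duality for characteristic polynomials of \cite{BH,Des}. Hall and Ho \cite{HH} study related heat flow identities for second moments of characteristic polynomials. Adding and subtracting artificial noise to obtain two independent observations is known as data fission \cite{LDWR}.

\subsection{Organization of the Paper}

Section \ref{sec:rmt} contains the random matrix results. Section \ref{sec:main} gives the estimator and its optimality. The comparison with the limit is in Section \ref{sec:limit}, and two applications are in Section \ref{sec:ex}. All proofs are collected in Section \ref{sec:proofs}.

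\section{An Exact Subordination Formula for Eigenvectors}\label{sec:rmt}

We use the following description of free convolution with a semicircle law.

\begin{proposition}[Biane \cite{Biane}]\label{prop:biane}
Let $\nu\neq0$ be a finite positive measure on $\R$ with compact support. There is a unique analytic $\omega:\C^+\to\C^+$ such that
\[
\omega(z)=z+\int\frac{d\nu(s)}{s-\omega(z)} .
\]
It extends continuously to $\R$. The map $x\mapsto y=\re\omega(x)$ is an increasing homeomorphism of $\R$, and
\[
\im\omega(x)=\inf\Big\{r\ge0:\int\frac{d\nu(s)}{(s-y)^2+r^2}\le1\Big\},\qquad \int\im\omega(x)\,dx=\pi\nu(\R).
\]
\end{proposition}

For real $s$, the function $z\mapsto(s-\omega(z))^{-1}$ maps $\C^+$ to itself and behaves like $-1/z$ at infinity. It is therefore the Stieltjes transform of a probability measure. Consequently
\begin{equation}\label{eq:ps}
p_s(x):=\frac{\im\omega(x)}{\pi|s-\omega(x)|^2}\qquad\text{satisfies}\qquad\int p_s(x)\,dx\le1 .
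\end{equation}
Here and below, integrals involving $\omega(x)$ run over the set where $\im\omega(x)>0$.

Let $GUE(n)$ denote the law with density proportional to $\exp(-\tr G^2/2)$ on Hermitian matrices. Fix $\tau>0$, take independent $G_0,G_1\sim GUE(n)$, and set
\begin{equation}\label{eq:XY}
Y=A+\sqrt{\tau/2}\,G_0,\qquad X=Y+\sqrt{\tau/2}\,G_1 .
\end{equation}
Thus $X$ is a deformed GUE matrix with entry variance $\tau$. Let $u_1,\dots,u_n$ be its orthonormal eigenvectors. We label each one by its Rayleigh quotient for the halfway matrix $Y$:
\[
y_k=u_k^*Yu_k .
\]
With this label, subordination becomes exact.

\begin{theorem}\label{thm:exact}
Let $v\in\C^n$ have independent circular complex Gaussian coordinates with $\E|v_i|^2=\tau$. Let $\omega_v$ be the function of Proposition \ref{prop:biane} for the random measure $\nu=\sum_i|w_i^*v|^2\delta_{\lambda_i}$. For every measurable $F(u,y)\ge0$ that does not depend on the phase of $u$,
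\[
\E\sum_{k=1}^nF(u_k,y_k)=\frac1{\pi\tau}\,\E\int F\big((A-\omega_v(x))^{-1}v,\ \re\omega_v(x)\big)\,\im\omega_v(x)\,dx .
\]
\end{theorem}

By Proposition \ref{prop:biane}, the vector $(A-\omega_v(x))^{-1}v$ has norm one.

\begin{remark}
The choice $F(u,y)=f(y)\,u^*h(A)u$, with $f$ bounded, gives
\[
\E\sum_kf(y_k)\,u_k^*h(A)u_k=\frac1{\pi\tau}\,\E\int f(\re\omega_v(x))\,\im\sum_i\frac{h(\lambda_i)|w_i^*v|^2}{\lambda_i-\omega_v(x)}\,dx .
\]
This is a finite-dimensional counterpart of the trace limit in \cite[Theorem 2.2]{LY}. The equal weights of the eigenvalues have been replaced by independent exponential weights.
\end{remark}

\begin{definition}\label{def:q}
Let $q_i$ be the density of the probability measure $\E\sum_k|w_i^*u_k|^2\delta_{y_k}$. Put $q=\sum_iq_i$ and $\alpha_i=q_i/q$.
\end{definition}

These functions depend only on $\tau$ and the eigenvalues of $A$. The number $\alpha_i(y)$ is the mean squared overlap between $w_i$ and an eigenvector with label $y$. The next estimate bounds how much the labels can confuse two eigenvalues of $A$. It is uniform in the positions of all the other eigenvalues.

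\begin{proposition}\label{prop:confusion}
Whenever $\lambda_i\ne\lambda_j$,
\[
\Gamma_{ij}:=\int\alpha_i(y)\alpha_j(y)q(y)\,dy\le\frac{15\,\tau}{(\lambda_i-\lambda_j)^2}.
\]
\end{proposition}

\section{Main Results}\label{sec:main}

\subsection{Randomized Nonlinear Shrinkage}

The pair \eqref{eq:XY} can be produced from $\hat A$ by adding noise. Set $\tau=4\sigma^2/n$. For a real function $g$ on the spectrum of $A$, let
\[
\phi_g(y)=\sum_ig(\lambda_i)\alpha_i(y).
\]
Formula \eqref{eq:qexplicit} below expresses $q_i$ as an expectation over the vector $v$, so $\phi_g$ can be evaluated without simulating matrices.

\begin{algo}\label{algo}
Inputs: $\hat A$, $\sigma$, the eigenvalues $\lambda_i$, and $g$.
\begin{enumerate}
\item Draw a real antisymmetric matrix $J$ with independent $N(0,1)$ entries above the diagonal, and independently $G_1\sim GUE(n)$.
\item Form $Y=\hat A+\ii\sigma n^{-1/2}J$ and $X=Y+\sigma(2/n)^{1/2}G_1$.
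\item Compute the eigenvectors $u_k$ of $X$ and the labels $y_k=u_k^*Yu_k$.
\item Return $\Phi_g=\sum_k\phi_g(y_k)u_ku_k^*$.
\end{enumerate}
\end{algo}

Define $\Psi_g(\hat A)=\E[\Phi_g\mid\hat A]$. The law of $(\ii J,G_1)$ is unchanged by complex conjugation and by orthogonal conjugation. Hence $\Psi_g$ is real symmetric and rotationally invariant. It is linear in $g$, and it is positive semidefinite if $g\geq0$.

\subsection{The Optimal Error}

For a probability measure $\mu$ on $\R$ define
\[
(Q_\mu g)(s)=\int_{t\ne s}\Big(\frac{g(s)-g(t)}{s-t}\Big)^2d\mu(t),\qquad \D_\mu(g)=\int Q_\mu g\,d\mu,
\]
and
\[
\K(h;\mu)=\inf_{g\in L^2(\mu)}\Big\{\int(h-g)^2d\mu+\sigma^2\D_\mu(g)\Big\}.
\]
The last quantity is a quadratic version of Peetre's $K$-functional. We abbreviate $Q=Q_{\mu_n}$ and write $\preceq$ for the positive semidefinite order.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{assume} the following hold.
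\begin{enumerate}
\item Let $\Psi$ be rotationally invariant with $\E\Norm{\Psi(\hat A)}_F^2<\infty$. Then $\E\Psi(\hat A)=g(A)$ for some $g$, and
\[
\E\big(\Psi(\hat A)-h(A)\big)^2\succeq\big[(h-g)^2+\sigma^2Qg\big](A).
\]
\item For every $g$,
\begin{align}
\E\big(\Psi_g(\hat A)-g(A)\big)^2&\preceq60\,\sigma^2(Qg)(A),\label{eq:up1}\\
\E\big(\Psi_g(\hat A)-h(A)\big)^2&\preceq61\big[(h-g)^2+\sigma^2Qg\big](A).\label{eq:up2}
\end{align}
\item In Frobenius loss,
\[
\K(h;\mu_n)\le R_n(h)\le n^{-1}\E\Norm{\Psi_h(\hat A)-h(A)}_F^2\le31\,\K(h;\mu_n).
\]
\end{enumerate}
\end{theorem}

By (1) and (2), every rotationally invariant estimator of finite risk is matched within a factor $61$ by some $\Psi_g$, for all targets and in all directions simultaneously.

\begin{remark}
\begin{enumerate}
\item Let $Lg(s)=\int_{t\ne s}(g(s)-g(t))(s-t)^{-2}d\mu_n(t)$. Then $\D_{\mu_n}(g)=2\langle g,Lg\rangle$ in $L^2(\mu_n)$, and
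\[
\K(h;\mu_n)=\big\langle h,\,2\sigma^2L(I+2\sigma^2L)^{-1}h\big\rangle .
\]
\item Dividing $\sigma$ by $c\ge1$ divides $\K$ by at most $c^2$, so it divides $R_n(h)$ by at most $31c^2$. Thus the optimal error never collapses abruptly at a critical noise level, whatever $A$ and $h$ are.
\item The proof gives the same upper bounds for the real part of a single output $\Phi_g$.
\end{enumerate}
\end{remark}

\subsection{Weighted Loss Functions}

\begin{corollary}\label{cor:weights}
Let $B$ be a deterministic real matrix with $n$ rows, and let $\nu_B=\sum_i\Norm{B^\intercal w_i}^2\delta_{\lambda_i}$. Put
\[
\K_B=\inf_g\int\big[(h-g)^2+\sigma^2Qg\big]\,d\nu_B .
\]
Then, with the infimum over rotationally invariant $\Psi$,
\[
\K_B\le\inf_\Psi\E\Norm{(\Psi(\hat A)-h(A))B}_F^2\le61\,\K_B .
\]
\end{corollary}

For invertible $A$, the choice $h(s)=s$, $B=A^{-1}$ gives the loss $\Norm{A^{-1}\Psi-I}_F^2$ of \cite[Section 3.3]{LY}. The choices $h(s)=1/s$ with $B=I$ or $B=A$ give the two models of a random right-hand side in \cite[Section 6.2]{LY}.

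\section{Comparison with the Asymptotic Formula}\label{sec:limit}

\subsection{The Limiting Error}

Let $H$ be a compactly supported probability measure and let $h$ be continuous. Take $\nu=\sigma^2H$ in Proposition \ref{prop:biane}. The limiting spectral density of $\hat A$ is $p=\im\omega/(\pi\sigma^2)$, and $p=\int p_s\,dH(s)$. In view of \eqref{eq:ps}, $p_s(x)\,dx\,dH(s)$ is a probability measure with marginals $p(x)\,dx$ and $H$.

Suppose that $\mu_n\to H$ and $\Norm{A_n}$ stays bounded. For GOE noise, and for Wigner noise with finite fourth moments, the proof of \cite[Theorem 3.1]{LY} shows that every bounded continuous $f$ satisfies
\begin{equation}\label{eq:LY}
n^{-1}\Norm{f(\hat A_n)-h(A_n)}_F^2\xrightarrow{a.s.}\iint(f(x)-h(s))^2p_s(x)\,dx\,dH(s).
\end{equation}
The best $f$ is the conditional mean $f_h^*(x)=p(x)^{-1}\int h(s)p_s(x)\,dH(s)$. The infimum of the right side is therefore
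\begin{equation}\label{eq:Rinf}
R_\infty(h;H)=\frac12\iint(h(s)-h(t))^2\gamma(s,t)\,dH(s)\,dH(t),\qquad\gamma(s,t)=\int\frac{p_sp_t}{p}\,dx .
\end{equation}

\begin{theorem}\label{thm:compare}
For all such $H$ and $h$,
\[
\K(h;H)\le R_\infty(h;H)\le3\,\K(h;H).
\]
Consequently, under Assumptions \ref{assume},
\[
\tfrac13R_\infty(h;\mu_n)\le R_n(h)\le31\,R_\infty(h;\mu_n).
\]
\end{theorem}

This answers the question of the introduction. The theorem compares optimal errors, and its upper bound is attained by $\Psi_h$. We do not claim that $f_h^*(\hat A)$ itself attains it in finite dimension, or that the constants are best possible.

\subsection{Small Noise}

\begin{proposition}\label{prop:small}
As $\sigma\to0$, we have $\sigma^{-2}R_\infty(h;H)\to\D_H(h)\in[0,\infty]$.
\end{proposition}

When $h\in C^1$ and $H$ has no atoms, $\D_H(h)$ is the coefficient found in \cite[Proposition 5.2]{LY} for the unshrunk estimator $h(\hat A)$, with the two limits taken in the opposite order. The discussion after that proposition suggests that optimal shrinkage has error $o(\sigma^2)$. This is not so for the full Frobenius error, which includes the off-diagonal entries of $h(A)$ in the eigenbasis of $\hat A$.

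\section{Examples}\label{sec:ex}

\subsection{Linear Systems with an Arbitrary Right-Hand Side}

\begin{corollary}\label{cor:linear}
Let $A$ be invertible, possibly indefinite, and let $h(s)=1/s$. For every $\sigma>0$ and every $b\in\R^n$,
\[
\E\Norm{\Psi_h(\hat A)b-A^{-1}b}^2\le60\,\sigma^2\,\frac{\tr A^{-2}}{n}\,\Norm{A^{-1}b}^2 .
\]
\end{corollary}

Up to a constant, the right side is the mean square of the first-order term $\sigma n^{-1/2}A^{-1}ZA^{-1}b$. The same solver works for every $b$, and the noise may be much larger in norm than the smallest singular value of $A$. In comparison, $\hat A^{-1}b$ has infinite mean squared error for all $\sigma>0$ and $b\neq0$.

\subsection{Equally Spaced Eigenvalues}

Let $\lambda_j=j/n$. Expand $h=\sum_{m=0}^{n-1}\hat h_mc_m$ in the orthonormal basis of $L^2(\mu_n)$ given by $c_0=1$ and $c_m(j/n)=\sqrt2\cos(\pi m(j-\frac12)/n)$.

\begin{corollary}\label{cor:cosine}
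With universal implied constants,
\[
R_n(h)\asymp\sum_{m=1}^{n-1}\min\{1,\sigma^2m\}\,\hat h_m^2 .
\]
\end{corollary}

So oscillations of $h$ can be recovered down to wavelength $\sigma^2$ and no further, uniformly in $n$ and $\sigma$.

\section{Proofs}\label{sec:proofs}

By invariance of the noise we may assume that $A$ is diagonal and $w_i=e_i$. We write $u(i)$ for the coordinates of a vector $u$, and $g_i=g(\lambda_i)$, $h_i=h(\lambda_i)$.

\subsection{Proofs for Section \ref{sec:rmt}}

We need one case of the duality for characteristic polynomials with an external source \cite{BH,Des}. If $B$ is Hermitian with eigenvalues $b_1,\dots,b_m$, and if $G\sim GUE(m)$ and $M\sim GUE(2)$, then
\begin{equation}\label{eq:duality}
\E\det(B+G)^2=\E\prod_{l=1}^m\det(b_lI_2+\ii M).
\end{equation}
An extra Gaussian shift turns the right side into the mean of a positive quantity.

\begin{lemma}\label{lem:det}
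Let $\xi\sim N(0,1/2)$ be independent of $G$. Let $\rho>0$ have density proportional to $\rho^2e^{-\rho^2}$. Then
\[
\E\det(B+\xi I+G)^2=\E\,|\det(B-\ii\rho I)|^2 .
\]
\end{lemma}

\begin{proof}
The eigenvalues of $M$ are $\xi'\pm\rho$, where $\xi'=\frac12\tr M\sim N(0,1/2)$ and
\[
\rho^2=\tfrac14(M_{11}-M_{22})^2+|M_{12}|^2 .
\]
This is a sum of three squares of independent $N(0,1/2)$ variables, independent of $\xi'$. So $\rho$ has the stated law. By \eqref{eq:duality}, the left side of the lemma equals
\[
\E\prod_l\big((b_l+\xi+\ii\xi')^2+\rho^2\big).
\]
The law of $\xi+\ii\xi'$ is invariant under rotations of $\C$. The mean of a polynomial in this variable is therefore its value at $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $du$ be surface measure on the unit sphere $S\subset\C^n$. Put $a_u=u^*Au$, and let $A_u$ be the compression of $A$ to $u^\perp$. The letter $c$ denotes positive constants that depend only on $n$ and $\tau$.

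\textbf{Step 1: One eigenpair.} A Hermitian matrix with a marked eigenpair $(x,u)$ has the form $xuu^*+X'$, where $X'$ is Hermitian on $u^\perp$. To first order, rotating $u$ in a direction $\delta\in u^\perp$ changes only the off-diagonal block, by $(x-X')\delta$. The real Jacobian of this parametrization is thus $c\det(X'-x)^2$. The density of $X$ is $c\exp(-\Norm{X-A}_F^2/2\tau)$, and
\[
\Norm{X-A}_F^2=(x-a_u)^2+2\Norm{(A-a_u)u}^2+\Norm{X'-A_u}_F^2 .
\]
The matrix $2Y-X=A+\sqrt{\tau/2}\,(G_0-G_1)$ is an independent copy of $X$. Given $X$, the label $y=u^*Yu$ therefore satisfies $2y-x\sim N(a_u,\tau)$. We have
\[
(x-a_u)^2+(2y-x-a_u)^2+2\Norm{(A-a_u)u}^2=2(x-y)^2+2\Norm{(A-y)u}^2 .
\]
Integrating over $X'$ gives, with $G\sim GUE(n-1)$,
\begin{multline*}
\E\sum_kF(u_k,y_k)=c\int_S\int_\R\int_\R F(u,y)\,e^{-[\Norm{(A-y)u}^2+(x-y)^2]/\tau}\\
\times\E\det(A_u-x+\sqrt\tau\,G)^2\,dx\,dy\,du .
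\end{multline*}

\textbf{Step 2: A complex spectral parameter.} Apply Lemma \ref{lem:det} to the integral over $x$, with $B=(A_u-y)/\sqrt\tau$ and $\xi=(y-x)/\sqrt\tau$. Write
\[
r=\sqrt\tau\rho,\qquad \omega=y+\ii r,\qquad\kappa=u^*(A-\omega)^{-1}u .
\]
Note that $\im\kappa>0$. Cramer's rule gives $\det(A_u-\omega)=\kappa\det(A-\omega)$, and also $\Norm{(A-y)u}^2+r^2=\Norm{(A-\omega)u}^2$. Hence
\begin{multline}\label{eq:intensity}
\E\sum_kF(u_k,y_k)=c\int_\R\int_0^\infty\int_SF(u,y)\,r^2|\kappa|^2\,|\det(A-\omega)|^2\\
\times e^{-\Norm{(A-\omega)u}^2/\tau}\,du\,dr\,dy .
\end{multline}

\textbf{Step 3: The Gaussian vector.} Fix $y$ outside the spectrum of $A$. For $v\neq0$, the norm of $(A-y-\ii r)^{-1}v$ decreases strictly to zero as $r$ increases. So $(u,r)\mapsto v=(A-\omega)u$ is a bijection from $S\times(0,\infty)$ onto
\[
V_y=\{v\in\C^n:\Norm{(A-y)^{-1}v}>1\}.
\]
Its differential is
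\[
(\dot u,\dot r)\mapsto(A-\omega)\big[\dot u-\ii\dot r(A-\omega)^{-1}u\big].
\]
The component of $-\ii(A-\omega)^{-1}u$ normal to $S$ at $u$ is $\re(-\ii\kappa)=\im\kappa$. The real Jacobian is therefore $|\det(A-\omega)|^2\im\kappa$. The exponential in \eqref{eq:intensity} becomes a multiple of the density of $v$, and we obtain
\begin{equation}\label{eq:vform}
\E\sum_kF(u_k,y_k)=c\,\E\int\mathbf 1_{V_y}(v)\,F(u,y)\,\frac{r^2|\kappa|^2}{\im\kappa}\,dy ,
\end{equation}
where $r$, $u$ and $\kappa$ are now functions of $(v,y)$.

\textbf{Step 4: Subordination.} Fix $v$. By Proposition \ref{prop:biane}, the points $\omega=y+\ii r$ of Step 3 are the non-real values of $\omega_v(x)$, up to finitely many exceptions. At these points $x=\omega-v^*(A-\omega)^{-1}v$. The derivative of this expression in $\omega$ is
\[
1-v^*(A-\omega)^{-2}v=1-u^*(A-\bar\omega)(A-\omega)^{-1}u=-2\ii r\kappa\neq0 .
\]
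It follows that
\[
\frac{dy}{dx}=\re\frac1{-2\ii r\kappa}=\frac{\im\kappa}{2r|\kappa|^2}.
\]
The measure in \eqref{eq:vform} is thus $\frac12\im\omega_v(x)\,dx$, which proves the formula up to a constant. To identify the constant take $F=1$. The left side is $n$, and $\E\int\im\omega_v\,dx=\pi\E\Norm v^2=\pi n\tau$.
\end{proof}

In particular, $c=2/(\pi\tau)$ in \eqref{eq:vform}, and
\begin{equation}\label{eq:qexplicit}
q_i(y)=\frac2{\pi\tau}\,\E\Big[\mathbf 1_{V_y}(v)\,\frac{|v_i|^2}{(\lambda_i-y)^2+r^2}\,\frac{r^2|\kappa|^2}{\im\kappa}\Big].
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:confusion}]
Normalize the measure on $(u,r,y)$ in \eqref{eq:intensity} to a probability. The density of $y$ is then $q/n$, which is positive, and $\alpha_i(y)$ is the conditional mean of $|u(i)|^2$ given $y$.

\textbf{Step 1: A second moment bound.} We apply Jensen's inequality and then Theorem \ref{thm:exact}. Since $|\lambda_i-\re\omega|\le|\lambda_i-\omega|$, we get
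\begin{equation}\label{eq:stepA}
\begin{split}
\int(\lambda_i-y)^2\alpha_i^2\,q\,dy&\le\E\sum_k(\lambda_i-y_k)^2|u_k(i)|^4\\
&\le\frac1\tau\,\E\Big[|v_i|^4\int\frac{\im\omega_v(x)\,dx}{\pi|\lambda_i-\omega_v(x)|^2}\Big]\le\frac{\E|v_i|^4}\tau=2\tau .
\end{split}
\end{equation}
The last inequality is \eqref{eq:ps}, which holds for every realization of $v$.

\textbf{Step 2: The farther eigenvalue has small weight.} Put $a=|\lambda_i-y|$ and $b=|\lambda_j-y|$. We claim that
\begin{equation}\label{eq:stepB}
(b^2-a^2)\,\alpha_j(y)\le(2+\sqrt2)\,\tau\qquad\text{if }a<b .
\end{equation}
Under $du$, the vector $(|u(l)|^2)_l$ is uniform on the simplex. In \eqref{eq:intensity}, condition on $y$, on $r$, and on all $|u(l)|^2$ with $l\ne i,j$. Both $\kappa$ and $\Norm{(A-\omega)u}^2$ are then affine functions of $z=|u(j)|^2$. The conditional density of $z$ on its range $[0,z_0]$ is proportional to
\[
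|\ell(z)|^2e^{-(b^2-a^2)z/\tau},
\]
where $\ell\ne0$ is a complex affine function. Extending this density to $[0,\infty)$ can only increase its mean. After rescaling, it suffices to show that
\[
\int_0^\infty z|\ell(z)|^2e^{-z}dz\le(2+\sqrt2)\int_0^\infty|\ell(z)|^2e^{-z}dz
\]
for all affine $\ell$. The functions $1$ and $z-1$ are orthonormal for $e^{-z}dz$. In this basis the form on the left has matrix $\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$, whose largest eigenvalue is $2+\sqrt2$. This proves \eqref{eq:stepB}.

\textbf{Step 3: Combining the bounds.} For every $y$,
\[
(\lambda_i-\lambda_j)^2\le(a+b)^2=(a-b)^2+4ab\le|a^2-b^2|+4ab .
\]
Use \eqref{eq:stepB}, with $i$ and $j$ exchanged if necessary, to obtain
\[
(\lambda_i-\lambda_j)^2\alpha_i\alpha_j\le(2+\sqrt2)\,\tau(\alpha_i+\alpha_j)+2a^2\alpha_i^2+2b^2\alpha_j^2 .
\]
Integrate against $q$. By \eqref{eq:stepA} and $\int q_i=\int q_j=1$,
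\[
(\lambda_i-\lambda_j)^2\,\Gamma_{ij}\le(12+2\sqrt2)\,\tau<15\,\tau.\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Psi$ be rotationally invariant and square integrable. The matrices $\E\Psi(\hat A)$ and $\E(\Psi(\hat A)-h(A))^2$ commute with every orthogonal matrix that commutes with $A$. They are therefore functions of $A$. In particular they are diagonal, and it suffices to compare diagonal entries.

(1) Fix $i\ne j$, and let $O_\theta=\exp\big(\theta(e_ie_j^\intercal-e_je_i^\intercal)\big)$. By invariance,
\[
\E\Psi(O_\theta AO_\theta^\intercal+\sigma n^{-1/2}Z)=O_\theta\,g(A)\,O_\theta^\intercal .
\]
The likelihood ratio of this Gaussian family is differentiable in $L^2$ at $\theta=0$, with derivative $\sqrt n\,\sigma^{-1}(\lambda_j-\lambda_i)Z_{ij}$. Differentiating the $(i,j)$ entry gives
\[
\sqrt n\,\sigma^{-1}(\lambda_j-\lambda_i)\,\E\big[\Psi(\hat A)_{ij}Z_{ij}\big]=g_j-g_i .
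\]
If $\lambda_i\ne\lambda_j$, the Cauchy--Schwarz inequality yields
\[
\E\Psi(\hat A)_{ij}^2\ge\frac{\sigma^2}n\Big(\frac{g_i-g_j}{\lambda_i-\lambda_j}\Big)^2 .
\]
Also $\E(\Psi(\hat A)_{ii}-h_i)^2\ge(g_i-h_i)^2$. Summing along row $i$ proves (1).

(2) The matrix $G_0=(Z+\ii J)/\sqrt2$ has law $GUE(n)$. So Algorithm \ref{algo} produces the pair \eqref{eq:XY} with $\tau=4\sigma^2/n$. By Jensen's inequality and Definition \ref{def:q},
\begin{equation}\label{eq:row}
\begin{split}
\E\Norm{(\Psi_g(\hat A)-h(A))e_i}^2&\le\E\Norm{(\Phi_g-h_i)e_i}^2\\
&=\E\sum_k(\phi_g(y_k)-h_i)^2|u_k(i)|^2=\int(\phi_g-h_i)^2q_i\,dy .
\end{split}
\end{equation}
The weights $\alpha_j$ sum to one, so $(\phi_g-g_i)^2\le\sum_j\alpha_j(g_j-g_i)^2$. Terms with $\lambda_j=\lambda_i$ vanish. Proposition \ref{prop:confusion} now gives
\[
\int(\phi_g-g_i)^2q_i\,dy\le\sum_j\Gamma_{ij}(g_i-g_j)^2\le60\,\sigma^2(Qg)(\lambda_i).
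\]
Together with \eqref{eq:row} for $h=g$, this proves \eqref{eq:up1}. Then \eqref{eq:up2} follows from the triangle inequality in $L^2$ and the elementary bound
\begin{equation}\label{eq:CS}
(x+\sqrt C\,y)^2\le(1+C)(x^2+y^2).
\end{equation}

(3) The first inequality is the normalized trace of (1), and the second holds by definition. For the third, note that $\phi_h(y)$ minimizes $z\mapsto\sum_i(z-h_i)^2\alpha_i(y)$. By \eqref{eq:row}, for every $g$,
\[
\frac1n\E\Norm{\Psi_h(\hat A)-h(A)}_F^2\le\frac1n\sum_i\int(\phi_g-h_i)^2q_i\,dy .
\]
A variance is half the mean squared difference of two independent copies, so
\[
\frac1n\sum_i\int(\phi_g-g_i)^2q_i\,dy=\frac1{2n}\sum_{i,j}\Gamma_{ij}(g_i-g_j)^2\le30\,\sigma^2\D_{\mu_n}(g).
\]
Apply the triangle inequality and \eqref{eq:CS} with $C=30$, and minimize over $g$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weights}]
Let $\Psi$ have finite weighted risk. Truncate the eigenvalues of $\Psi(\hat A)$ to the interval $[\min_ih_i,\max_ih_i]$. This does not increase any of the norms $\Norm{(\Psi(\hat A)-h_i)e_i}$. By averaging over diagonal sign matrices, the weighted risk of any rotationally invariant estimator equals
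\[
\sum_i\Norm{B^\intercal e_i}^2\,\E\Norm{(\Psi(\hat A)-h_i)e_i}^2 .
\]
We may therefore assume that $\Psi$ is bounded. Both bounds now follow from parts (1) and (2) of Theorem \ref{thm:main}.
\end{proof}

\subsection{Proofs for Section \ref{sec:limit}}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
\textbf{Upper bound.} We have $p_s=\sigma^2p/|s-\omega|^2$ and $(s-t)^2\le2|s-\omega|^2+2|t-\omega|^2$. Hence, by \eqref{eq:ps},
\begin{equation}\label{eq:gamma}
(s-t)^2\gamma(s,t)\le2\sigma^2\int(p_s+p_t)\,dx\le4\sigma^2 .
\end{equation}
Formula \eqref{eq:Rinf} defines $R_\infty(g;H)$ for all $g\in L^2(H)$, and \eqref{eq:gamma} gives $R_\infty(g;H)\le2\sigma^2\D_H(g)$. The square root of $R_\infty(g;H)$ is the distance from $g(s)$ to the functions of $x$ in $L^2(p_s(x)\,dx\,dH(s))$. Therefore
\[
R_\infty(h;H)^{1/2}\le\Norm{h-g}_{L^2(H)}+\big(2\sigma^2\D_H(g)\big)^{1/2}.
\]
Now use \eqref{eq:CS} with $C=2$.

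\textbf{Lower bound.} Choose deterministic matrices $A_n$ with spectra in the support of $H$ and with $\mu_n\to H$, and take GOE noise. Bounded convergence in \eqref{eq:LY} and Theorem \ref{thm:main} give
\[
R_\infty(h;H)\ge\limsup_nR_n(h)\ge\limsup_n\K(h;\mu_n).
\]
Let $g_n$ attain $\K(h;\mu_n)$. By truncation, $|g_n|$ is at most the maximum of $|h|$ on the support of $H$. Along a subsequence, the law of $(s,g_n(s))$ under $\mu_n$ converges to the law of a pair $(U,T)$ with $U\sim H$. Let $(U',T')$ be an independent copy. The integrands below are nonnegative and lower semicontinuous, so
\[
\limsup_n\K(h;\mu_n)\ge\E(h(U)-T)^2+\sigma^2\,\E\Big[\frac{(T-T')^2}{(U-U')^2}\,\mathbf 1_{U\ne U'}\Big].
\]
By Jensen's inequality with $g(U)=\E[T\mid U]$, the right side is at least $\K(h;H)$.

For the last assertion, take $H=\mu_n$, extend $h$ continuously, and use Theorem \ref{thm:main}(3).
\end{proof}

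\begin{proof}[Proof of Proposition \ref{prop:small}]
Suppose that $\sigma^{-2}\K(h;H)$ stays bounded along a sequence $\sigma\to0$. Choose functions $g_\sigma$ that attain the infimum up to $o(\sigma^2)$. They converge to $h$ in $L^2(H)$, and almost everywhere along a subsequence. Fatou's lemma and Theorem \ref{thm:compare} then give
\[
\liminf_{\sigma\to0}\sigma^{-2}R_\infty(h;H)\ge\liminf_{\sigma\to0}\sigma^{-2}\K(h;H)\ge\D_H(h).
\]

For the converse, assume $\D_H(h)<\infty$. Fix $s\ne t$ and $0<\varepsilon<|s-t|/2$. Split the integral
\[
\sigma^{-2}\gamma(s,t)=\int\frac{\sigma^2p(x)\,dx}{|s-\omega(x)|^2\,|t-\omega(x)|^2}
\]
into the parts where $|\omega-s|<\varepsilon$, where $|\omega-t|<\varepsilon$, and the rest. By \eqref{eq:ps}, each of the first two parts is at most $(|s-t|-\varepsilon)^{-2}$. The third is at most $\sigma^2\varepsilon^{-4}$. Thus $\limsup_{\sigma\to0}\sigma^{-2}\gamma(s,t)\le2(s-t)^{-2}$. The bound \eqref{eq:gamma} allows us to apply the reverse Fatou lemma in \eqref{eq:Rinf}, which completes the proof.
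\end{proof}

\subsection{Proofs for Section \ref{sec:ex}}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
The difference quotient of $h$ is $-1/(st)$. Hence $(Qh)(s)\le s^{-2}n^{-1}\tr A^{-2}$, and \eqref{eq:up1} applies with $g=h$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cosine}]
Here $\D_{\mu_n}(g)=\sum_{i\ne j}(g_i-g_j)^2(i-j)^{-2}$. Put
\[
k(d)=\frac{(\pi/2n)^2}{\sin^2(\pi d/2n)},\qquad W_{ij}=k(i-j)+k(i+j-1).
\]
For $i\ne j$ we have $|i-j|\le i+j-1\le2n-|i-j|$, so $k(i+j-1)\le k(i-j)$. It follows that
\[
1\le(i-j)^2W_{ij}\le\pi^2/2 .
\]
Extend $g$ to $\mathbb Z/2n\mathbb Z$ by $g_{1-j}=g_j$. Then
\[
\sum_{j\ne i}W_{ij}(g_i-g_j)=\sum_{d=1}^{2n-1}k(d)(g_i-g_{i-d}).
\]
So $c_m$ is an eigenvector of this operator. Summing the Fej\'er kernel, its eigenvalue is
\[
\sum_{d=1}^{2n-1}k(d)\big(1-\cos(\pi md/n)\big)=2\Big(\frac{\pi}{2n}\Big)^2m(2n-m).
\]
Therefore $\sum_{i\ne j}W_{ij}(g_i-g_j)^2=\pi^2\sum_mm(2-m/n)\hat g_m^2$, and
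\[
2\sum_mm\hat g_m^2\le\D_{\mu_n}(g)\le2\pi^2\sum_mm\hat g_m^2 .
\]
Minimize in each coefficient, using $\min_z\{(a-z)^2+\beta z^2\}=a^2\beta/(1+\beta)$, and apply Theorem \ref{thm:main}(3).
\end{proof}

\end{document}
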